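\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title[Equilibria adapted to the Poisson embedding]{Mean-Field Games with common Poissonian noise: relaxed equilibria adapted to the Poisson embedding, without monotonicity}
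\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum principle of Hern\'andez-Hern\'andez and Ricalde-Guerrero produces an equilibrium of a Mean-Field Game with common Poissonian noise under convexity, provided that a conditional McKean--Vlasov FBSDE can be solved. We prove existence of equilibria without either hypothesis. We assume compact action and mark spaces, continuous data, Lipschitz dynamics, bounded jumps and standard growth conditions. The intensity may depend on the population and on past shocks. On any horizon, with no monotonicity or nondegeneracy, there is an equilibrium in relaxed controls whose flow is a function of the accepted atoms of the Poisson measure from which the noise is obtained by thinning. When the jump size is controlled, controls may depend on an additional uniform mark, the phase. When it is not, and Filippov's convexity condition holds, the control is an ordinary one. We deduce the solvability of the Hamiltonian system in two classes of games. Two linear-convex examples show that neither the heights of the atoms nor the phases can be omitted.
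\end{abstract}

\maketitle

\section{Introduction}

\textit{Mean-Field Games} (MFGs), due to Lasry \& Lions \cite{LL} and to Huang, Malham\'e \& Caines \cite{HMC}, describe a large population in equilibrium through one representative player and a consistency condition. In the presence of a common noise, the distribution of the population is a random flow, and the fixed point problem loses its compactness. For Brownian common noise, Carmona, Delarue \& Lacker \cite{CDL} constructed \textit{weak} equilibria, whose flow need not be a function of the driving noise. \textit{Strong} equilibria are usually obtained from a monotonicity condition, see \cite{Ahuja}, \cite{CDL}, \cite{BHYY}.

Hern\'andez-Hern\'andez \& Ricalde-Guerrero \cite{HR} introduced games whose common noise is a marked point process, with an intensity that depends on the population itself. Their main result \cite[Thm.~5.1]{HR} associates a conditional McKean--Vlasov Hamiltonian system with every equilibrium. Conversely, it yields an equilibrium if the terminal cost and the minimized Hamiltonian are convex \textit{and the system has a solution} with eighth moments. The existence of such a solution is discussed there only in examples.

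Later works treat neighbouring problems. Neumann \& Seifried \cite{NS} solve finite-state games with a bounded number of common shocks on a short horizon. Bo, Wang, Wei \& Yu \cite{BWWY} obtain optimal relaxed controls for the cooperative problem driven by an exogenous Poisson measure. Feng \& Garry \cite{FG} solve McKean--Vlasov FBSDEs with jumps on any horizon under monotonicity. Ma, Meng \& Tang \cite{MMT} give a corrected necessary condition for controlled jumps. We know of no general existence theorem that covers an endogenous intensity.

This leads to the following question: \textit{Does a Mean-Field Game with common Poissonian noise have an equilibrium on an arbitrary horizon, without monotonicity, and can it be chosen as a function of the driving noise?}

A point process with endogenous intensity is constructed by keeping those atoms of a Poisson measure whose \textit{height} lies below the intensity \cite{BM}. We take this Poisson measure as the driving noise, and we work under Assumptions \ref{A}: compact action and mark spaces, continuous data, Lipschitz dynamics, bounded jumps, growth bounds, and an initial moment of some order $p>2$. The answer has three parts.
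\begin{enumerate}
\item An equilibrium in relaxed controls always exists, with the control acting on the drift, the volatility and the jump size. Its flow is a function of the accepted atoms, and is deterministic between shocks. Relaxed controls may depend on a uniform mark of the coming shock, its \textit{phase}. If the jump size is uncontrolled and Filippov's condition holds, the phases are unnecessary and the control is an ordinary one.
\item For differentiable data, the Hamiltonian system is solvable in two cases. The first is drift control under Filippov's condition, with no convexity in the state. The second is the linear-convex case in which the volatility and the jump size are not both controlled. With controlled jumps, the minimum condition is imposed phase by phase.
\item Neither device can be dropped, even in linear-convex games. For every law of the marks on $[0,1]$, atomless or not, there is a game with no equilibrium adapted to the dates and marks alone. There is also a game with controlled jumps that has no equilibrium in ordinary controls on any set-up.
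\end{enumerate}

As in \cite{CDL}, we discretize the common noise and pass to the limit, and we use relaxed controls as in \cite{Lacker}, \cite{Kushner}. The new step is to take the limit of a chain indexed by the number of shocks, which records after each shock the whole future of the population in the absence of further shocks. The randomness created in the limit is then confined to the dates of the shocks, where the heights can supply it. Thus the heights act as a public lottery, a device used for extensive games by Harris, Reny \& Robson \cite{HRR}. Our laws on state-action distributions are of the kind used by Djete \cite{Djete} for MFGs of controls. The first counterexample is in the spirit of Khan, Rath \& Sun \cite{KRS}.

The paper is organized as follows. Section \ref{S2} fixes the notation, and Section \ref{S3} formulates the game. The equilibrium is constructed in Section \ref{S4}. The main theorem is stated and proved in Section \ref{S5}. Section \ref{S6} contains an application and the two counterexamples.

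\section{Basic notation and preliminaries}\label{S2}

Fix $T>0$, compact metric spaces $A$ (actions) and $\mathbf R$ (marks), a probability $Q$ on $\mathbf R$, and an initial law $\nu_0$ on $\RR^d$. Filtrations satisfy the usual conditions.

\subsubsection*{Wasserstein spaces}
Let $\Pp_p$ be the set of laws $\nu$ on $\RR^d$ with $|\nu|_p:=(\int|x|^p\dd\nu)^{1/p}<\infty$. We endow $\Pp_2$ with the distance $W_2$. For $p>2$, the set $\{|\nu|_p\le w\}$ is convex and $W_2$-compact, and on it $W_2$ induces the weak topology.

\subsubsection*{Histories}
A \textit{history} is a finite sequence $h=((t_1,r_1),\dots,(t_n,r_n))$ in $[0,T]\times\mathbf R$ with nondecreasing dates, and $|h|=n$. Histories of a given length form a compact space, and we take the disjoint union of these spaces. An \textit{environment} is a triple $e=(t,h,\nu)$ with $\nu\in\Pp_2$, and
\[
\langle e\rangle:=1+|h|+|\nu|_2 .
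\]
The intensity is a given function $\lambda(e,r)\ge0$.

\subsubsection*{Admissibility}
We write $\GG\hookrightarrow\FF$ if $\GG\subset\FF$ and $\GG$-martingales are $\FF$-martingales. In that case, let $\varphi_t(z)$ be bounded and $\FF$-predictable, with a Borel parameter $z$. Its $\GG$-predictable projection $\widehat\varphi$ has a version such that
\begin{equation}\label{proj}
\EE[\varphi_\tau(\zeta)\mid\Gg_T]=\widehat\varphi_\tau(\zeta)\qquad\text{for all $\Gg_T$-measurable }(\tau,\zeta).
\end{equation}
This is clear for elementary processes and extends by a monotone class argument.

\begin{definition}
An \textit{admissible set-up} consists of a probability space with filtrations $\FF^0\hookrightarrow\FF$, and of:
\begin{enumerate}
\item an $\FF^0$-adapted c\`adl\`ag process $\mu$ with values in $\Pp_2$;
\item a nonexplosive $\FF^0$-adapted point process $\eta=\sum_n\delta_{(\tau_n,\xi_n,z_n,u_n)}$ on $(0,T]\times\mathbf R\times[0,1]^2$ with compensator $\lambda(e_t,r)\,\dd t\,Q(\dd r)\,\dd z\,\dd u$, where $e_t=(t,h_{t-},\mu_{t-})$ and $h_t=((\tau_n,\xi_n))_{\tau_n\le t}$;
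\item an $\Ff_0$-measurable variable $X_0$ of law $\nu_0$, independent of $\Ff^0_T$.
\end{enumerate}
\end{definition}

We call $\tau_n,\xi_n,z_n,u_n$ the date, mark, phase and height of the $n$-th shock. The coefficients of the game depend only on dates and marks. We write $N_t=|h_t|$, $\tau_0=0$, and $\tilde\eta$ for the compensated measure. The symbols $\EE^1$ and $\Ll^1$ denote conditional expectation and conditional law given $\Ff^0_T$, and $\bar\FF$ is the filtration generated by $\Ff_t\vee\Ff^0_T$.

\subsubsection*{Poisson embedding}
Let $\Nn$ be a Poisson measure on $(0,T]\times\mathbf R\times[0,1]\times(0,\infty)$ with intensity $\dd t\,Q(\dd r)\,\dd z\,\dd y$. An atom $(t,r,z,y)$ is \textit{accepted} if $y\le\lambda(e_t,r)$. A set-up is \textit{driven by $\Nn$} if its shocks are the points $(t,r,z,y/\lambda(e_t,r))$ given by the accepted atoms, and $\FF^0$ is generated by these shocks.

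\subsubsection*{Two known results}
The first is the inequality of Araki \& Yamagami \cite{AY}: in Hilbert--Schmidt norm,
\begin{equation}\label{AY}
\|(S^*S)^{1/2}-(S'^*S')^{1/2}\|\le\sqrt2\,\|S-S'\| .
\end{equation}
The second is the \textit{superposition principle} \cite[Thm.~2.5]{Trevisan}. Let $(m_t)$ be a weakly continuous flow of probabilities that solves the Fokker--Planck equation with Borel drift $\beta$ and diffusion matrix $\Sigma$, where $\int\!\int(|\beta|+|\Sigma|)\,\dd m_t\,\dd t<\infty$. Then some solution of the corresponding martingale problem has marginals $m_t$.

\section{Formulation of the Mean-Field Game}\label{S3}

An \textit{ordinary control} is an $\FF$-predictable $A$-valued process $\alpha$. Given an $\FF$-adapted $\bar\FF$-Brownian motion $W$, its state and cost are
\begin{align}
\dd X_t&=b(e_t,X_t,\alpha_t)\,\dd t+\sigma(e_t,X_t,\alpha_t)\,\dd W_t+\int\gamma(e_t,X_{t-},\alpha_t,r)\,\tilde\eta(\dd t,\dd r,\dd z,\dd u),\label{state}\\
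J(\alpha)&=\EE\Big[\int_0^Tf(e_t,X_t,\alpha_t)\,\dd t+g(h_T,\mu_T,X_T)\Big].\nonumber
\end{align}
This is the model of \cite{HR}, with predictable controls, a private initial state, and coefficients that may also depend on time and on past shocks. Put
\[
\tilde b:=b-\int\gamma\,\lambda\,\dd Q,\qquad\Sigma:=\sigma\sigma^\top,\qquad \mathsf L\varphi:=\tilde b\cdot\nabla\varphi+\tfrac12\operatorname{Tr}(\Sigma\nabla^2\varphi).
\]
We extend $\tilde b,\Sigma,f$ from $a\in A$ to $\rho\in\Pp(A)$ by integration. A continuous process $X$ is a \textit{diffusion controlled by $(\rho_t)$} if $X-\int\tilde b(e_t,X_t,\rho_t)\,\dd t$ is a local martingale with bracket $\int\Sigma(e_t,X_t,\rho_t)\,\dd t$.

To motivate the next definition, suppose that the whole population uses a control that oscillates in time with a very short period. Between shocks, only the average over one period is felt. A shock, however, catches all players at the same point $z$ of the cycle. This point is asymptotically uniform, and each player has chosen an action for every value of it.

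\begin{definition}
A \textit{relaxed control} consists of an $\FF$-predictable $\Pp(A)$-valued process $\Lambda_t(z)$ with Borel parameter $z\in[0,1]$, of $\Ff_{\tau_n}$-measurable actions $a_n$, and of an $\FF$-adapted c\`adl\`ag state $X$ starting from $X_0$, such that:
\begin{enumerate}
\item between shocks, and with respect to $\bar\FF$, $X$ is a diffusion controlled by $\bar\Lambda_t:=\int_0^1\Lambda_t(z)\,\dd z$;
\item given $\bar\Ff_{\tau_n-}$, the action $a_n$ has law $\Lambda_{\tau_n}(z_n)$, and $\Delta X_{\tau_n}=\gamma(e_{\tau_n},X_{\tau_n-},a_n,\xi_n)$.
\end{enumerate}
Its cost is $J(\Lambda)=\EE[\int_0^Tf(e_t,X_t,\bar\Lambda_t)\,\dd t+g(h_T,\mu_T,X_T)]$.
\end{definition}

Ordinary controls correspond to $\Lambda_t(z)=\delta_{\alpha_t}$. If $\gamma$ is controlled, dependence on the phase is a real enlargement of the model. If it is not, only $\bar\Lambda$ matters.

\begin{definition}
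A \textit{Mean-Field Equilibrium} (MFE) is an admissible set-up with a relaxed control such that $\mu_t=\Ll^1(X_t)$ for all $t$, and such that no relaxed control has a smaller cost, on this or any other admissible set-up with the same $(\FF^0,\mu,\eta)$. It is \textit{strong} if the set-up is driven by $\Nn$.
\end{definition}

\section{Construction of an equilibrium}\label{S4}

\subsection{Assumptions and a priori estimates}

The following hypotheses are in force from now on.

\begin{assumptions}\label{A}
There are $L>0$ and $p>2$ such that:
\begin{enumerate}
\item[(A1)] $\nu_0\in\Pp_p$;
\item[(A2)] $b,\sigma,\gamma,\lambda,f,g$ are jointly continuous, and $b,\sigma,\gamma$ are $L$-Lipschitz in $x$;
\item[(A3)] $|b|+|\sigma|\le L(\langle e\rangle+|x|)$, $\ |\gamma|\le L$, $\ \lambda\le L\langle e\rangle$, and $|f|+|g|\le L(\langle e\rangle+|x|)^2$.
\end{enumerate}
\end{assumptions}

Apply \eqref{AY} to the operator $v\mapsto\sigma(e,x,\cdot)^\top v$ from $\RR^d$ to $L^2(\rho)$. It shows that $\Sigma^{1/2}(e,x,\rho)$ is Lipschitz in $x$, uniformly in $(e,\rho)$. The drift $\tilde b$ is Lipschitz in $x$ with constant $C\langle e\rangle$.

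\begin{lemma}\label{moments}
There are constants $K,C$ such that the following holds with $w_n(t):=K(n+1)e^{Kt}$. Suppose that $|\mu_t|_p\le w_{N_t}(t)$ for all $t$. Then every controlled state satisfies $|\Ll^1(X_t)|_p\le w_{N_t}(t)$; this remains true for a state started at any time from a law obeying this bound. Moreover,
\begin{equation}\label{mom}
\EE^1\sup_t|X_t|^p\le C(1+N_T)^p,\qquad\EE^1|X_t-X_s|^2\le C(1+N_t)^2(t-s),
\end{equation}
the latter if $s\le t$ and $N_s=N_t$. Finally, each moment of $N_T$ is bounded by a constant depending only on its order and on the data.
\end{lemma}

\begin{proof}
Take $K\ge\max(1,L,|\nu_0|_p)$, so that $\langle e_t\rangle\le2w_n(t)$ after $n$ shocks. Since $|\tilde b|+|\sigma|\le C(\langle e\rangle+|x|)$, It\^o's formula gives, between shocks,
\[
\frac{\dd}{\dd t}\EE^1|X_t|^p\le C_0\big(\EE^1|X_t|^p+w_n(t)^p\big),
\]
with $C_0$ independent of $K$. If $pK\ge2C_0$, then $w_n^p$ is a supersolution. At a shock the $L^p$ norm grows by at most $L\le w_{n+1}-w_n$. This proves the first claim, and \eqref{mom} follows from the Burkholder--Davis--Gundy inequality. The shock rate is at most $C(1+N_{t-})$, so $N$ is dominated by a linear birth process.
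\end{proof}

Consequently, the random costs are bounded in $L^{p/2}$, and hence \textit{uniformly integrable}, over all controls and all such environments. The same bounds hold in the discretized games below, where shocks are only delayed.

\begin{lemma}\label{stab}
Let $h^k\to h$, let $m^k\to m$ in $\mathrm C([0,T];\Pp_2)$, and let $I_k$ be intervals whose endpoints converge to those of $I$. Let $X^k$ be a diffusion on $I_k$ controlled by $\rho^k$ in the environment $(t,h^k,m^k_t)$, extended as a constant on each side of $I_k$. Suppose that:
\begin{enumerate}
\item the initial laws converge and have bounded $p$-th moments;
\item $1_{I_k}(t)\rho^k_t(\dd a)\dd t$ converges weakly, in probability, to a deterministic measure $1_I(t)\rho_t(\dd a)\dd t$.
\end{enumerate}
Then $X^k$ converges in law to the diffusion controlled by $\rho$ in the environment $(t,h,m_t)$, and the expected running costs converge.
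\end{lemma}

\begin{proof}
The growth bounds and Kolmogorov's criterion give tightness. For continuous $\psi$, the integral $\int_0^t\!\int\psi(s,h,m_s,x_s,a)\,\vartheta(\dd s,\dd a)$ is jointly continuous in $(h,m,x,\vartheta)$ when the time marginal of $\vartheta$ is dominated by Lebesgue measure. Taking $\psi=\mathsf L\varphi$ with $\varphi\in\mathrm C_c^\infty$ shows that every limit point solves the limiting martingale problem. That problem has a unique solution, because $\tilde b$ and $\Sigma^{1/2}$ are Lipschitz in $x$. Taking $\psi=f$ and using uniform integrability gives the last claim.
\end{proof}

\subsection{Games with discretized shocks}

Let $k$ be a power of $2$ and $s_i=iT/k$. Let $r\mapsto[r]_k$ be Borel maps of $\mathbf R$ with finite range that converge uniformly to the identity.

In the \textit{$k$-th game}, the player chooses an action at each $s_i$, possibly at random, and holds it on the cell $(s_i,s_{i+1}]$. If a point process of intensity $\lambda(e_t,r)Q(\dd r)$ has atoms in the cell, the first one is moved to the date $s_{i+1}$, its mark $r$ is replaced by $[r]_k$, and the others are discarded. The state is a diffusion controlled by the action held, and it jumps by $\gamma$ evaluated at that action.

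A \textit{node} $v=(i,h)$ is a grid index together with a history that can have occurred by time $s_i$. The nodes form a finite tree. To each node with $i<k$ we assign a flow $m^v$ on $[s_i,s_{i+1}]$ and a \textit{label} $q^v\in\Pp(\RR^d\times A)$. We also define a law $\nu^v$ at each node. At the root it is $\nu_0$. Elsewhere it is obtained by running the label of the parent through the parent's cell, in the parent's environment, and then applying the shock that leads to $v$, if there is one. At a terminal node the cost is $g(h,\nu^v,\cdot)$.

\begin{proposition}\label{discrete}
There are $(m^v,q^v)_v$ with $|m^v_t|_p\le w_{|h|}(t)$, and an optimal strategy of the $k$-th game in this environment, with the following property. Conditionally on reaching $v$, the state and action at $s_i$ have joint law $q^v$, and $X_t$ has law $m^v_t$ for $s_i\le t<s_{i+1}$.
\end{proposition}

\begin{proof}
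We follow the argument for anonymous sequential games \cite{JR}. Consider the families in which the first marginal of $q^v$ has $p$-norm at most $w_{|h|}(s_i)$, and
\[
|m^v_t|_p\le w_{|h|}(t),\qquad W_2(m^v_t,m^v_s)^2\le C(1+|h|)^2|t-s| .
\]
They form a convex compact set. The laws $\nu^v$, the branching probabilities and the transition kernels of the state depend continuously on the family.

Let $G^v(x,a)$ be the optimal cost from $v$ when the state is $x$ and the first action is $a$. By backward induction, $G^v$ has quadratic growth and is jointly continuous in $(x,a)$ and the family. Associate with $(m,q)$ the set of all $(\check m,\check q)$ such that:
\begin{itemize}
\item $\check m^v$ is the flow of marginals on the cell, started from $q^v$, in the environment $m^v$;
\item $\check q^v$ has first marginal $\nu^v$ and is carried by $\{(x,a):G^v(x,a)=\min G^v(x,\cdot)\}$.
\end{itemize}
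By Lemma \ref{moments}, this correspondence maps the set into itself. It has a closed graph and convex values, which are nonempty by measurable selection. The Kakutani--Fan--Glicksberg theorem gives a fixed point. The Markov strategy obtained by disintegrating the labels has the stated marginals, and it is optimal by dynamic programming.
\end{proof}

We denote the cost of this equilibrium by $J^k_*$.

\subsection{The chain of plans}

Suppose that the $n$-th shock has just occurred in the $k$-th game, with history $h_n$. Follow the branch of the tree on which there is no further shock. Let $m^n$ be the flow along it, extended as a constant before $\tau_n$, and put
\[
\Theta^n(\dd t,\dd q):=1_{(\tau_n,T]}(t)\,\dd t\,\delta_{q(t)}(\dd q),
\]
where $q(t)$ is the label of the cell of that branch containing $t$. We call $(m^n,\Theta^n)$ the $n$-th \textit{plan}. Its labels lie in the compact set $\Qq_n$ of laws whose first marginal has $p$-norm at most $w_n(T)$. By \eqref{mom}, $m^n$ lies in a compact set that does not depend on $k$.

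Let $q_{n+1}$ be the label of the cell in which the next shock occurs, and define
\[
c_0:=(m^0,\Theta^0),\qquad c_{n+1}:=(c_n,\tau_{n+1},\xi_{n+1},q_{n+1},m^{n+1},\Theta^{n+1}).
\]
If there is no next shock, we set $c_{n+1}:=\partial$, an isolated point. The sequence $(c_n)_{n\ge0}$ takes values in a compact metrizable space. We write $c^k$ for the sequence of the $k$-th game and pass to a subsequence along which $c^k$ converges in law to some $c$.

From now on, symbols without the index $k$ refer to this limit. We put $e^n_t:=(t,h_n,m^n_t)$. The number $N$ of shocks is finite by Lemma \ref{moments}, and in sums we use the convention $\tau_{N+1}=T$. The time marginal of $\Theta^n$ is still Lebesgue measure on $(\tau_n,T]$, and we write $\Theta^n=\dd t\,\Theta^n_t(\dd q)$.

\begin{proposition}\label{chain}
The variable $c_0$ is deterministic and $m^0_0=\nu_0$. Almost surely on $\{c_n\ne\partial\}$, we have $|m^n_t|_p\le w_n(t)$ for $t\ge\tau_n$, and:
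\begin{enumerate}
\item[(P1)] for $\Theta^n$-a.e.\ $(t,q)$ the first marginal of $q$ is $m^n_t$, and for $\varphi\in\mathrm C_c^\infty$ and $t\ge\tau_n$,
\[
\int\varphi\,\dd(m^n_t-m^n_{\tau_n})=\int_{\tau_n}^t\!\int\!\!\int\mathsf L\varphi(e^n_s,x,a)\,q(\dd x,\dd a)\,\Theta^n_s(\dd q)\,\dd s;
\]
\item[(P2)] given $c_n$, the triple $(\tau_{n+1},\xi_{n+1},q_{n+1})$ has the sub-probability law
\[
\exp\Big(-\int_{\tau_n}^t\!\int\lambda(e^n_s,\cdot)\,\dd Q\,\dd s\Big)\,\lambda(e^n_t,r)\,Q(\dd r)\,\Theta^n(\dd t,\dd q),
\]
the remaining mass being that of $\{c_{n+1}=\partial\}$;
\item[(P3)] if $c_{n+1}\ne\partial$, then $m^{n+1}_{\tau_{n+1}}$ is the image of $q_{n+1}$ under $(x,a)\mapsto x+\gamma(e^n_{\tau_{n+1}},x,a,\xi_{n+1})$.
\end{enumerate}
Moreover, $J^k_*$ converges to
\[
J_*:=\EE\Big[\sum_{n=0}^N\int_{\tau_n}^{\tau_{n+1}}\!\!\int\!\!\int f(e^n_t,\cdot)\,\dd q\,\Theta^n_t(\dd q)\,\dd t+\int g(h_N,m^N_T,\cdot)\,\dd m^N_T\Big].
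\]
\end{proposition}

\begin{proof}
Each $c^k_0$ is deterministic, and the moment bound passes to the limit by lower semicontinuity.

By \eqref{mom}, in the $k$-th game the joint law of the state and action at any time of a cell is within $W_2$-distance $C(1+n)k^{-1/2}$ of the label of that cell. By uniform continuity on compact sets, (P1) and (P3) therefore hold for $c^k$ up to errors that tend to zero uniformly, for each fixed $n$ and $\varphi$. The errors are continuous functions of $c_n$ and $c_{n+1}$, so they vanish for $c$.

In the $k$-th game, (P2) is exactly the conditional law of the next date, mark and label before rounding. This kernel is weakly continuous in $c_n$, and the rounding errors tend to zero uniformly. Testing against continuous functions of $(c_n,\tau_{n+1},\xi_{n+1},q_{n+1})$ gives (P2) for $c$.

Finally, use a Skorokhod representation in which $c^k\to c$ almost surely. Then $N^k=N$ for large $k$. By the estimate on the labels, the conditional cost of the $k$-th equilibrium converges to the bracket in the definition of $J_*$. Uniform integrability completes the proof.
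\end{proof}

\begin{proposition}\label{realize}
There is an admissible set-up driven by $\Nn$, with a relaxed control of cost $J_*$, such that $\mu_t=\Ll^1(X_t)$ for all $t$.
\end{proposition}

\begin{proof}
\textit{The common noise.} By the randomization lemma for kernels, there are Borel maps $\mathbf q$ and $F$ with the following properties. For uniform $z$, the variable $\mathbf q(c_n,t,z)$ has law $\Theta^n_t$. For uniform $u$, the variable $F(c_n,\tau_{n+1},\xi_{n+1},q_{n+1},u)$ has the conditional law of the next plan given the first four arguments.

Start from $c_0$. Given $c_n$, take the first atom $(t,r,z,y)$ of $\Nn$ after $\tau_n$ with $y\le\lambda(e^n_t,r)$. It defines $(\tau_{n+1},\xi_{n+1},z_{n+1},u_{n+1})$, and we set
\[
q_{n+1}:=\mathbf q(c_n,\tau_{n+1},z_{n+1}),\qquad(m^{n+1},\Theta^{n+1}):=F(c_n,\tau_{n+1},\xi_{n+1},q_{n+1},u_{n+1}).
\]
By the strong Markov property of $\Nn$, the date and mark have the conditional law prescribed by (P2), while $z_{n+1}$ and $u_{n+1}$ are uniform and independent of them, of each other and of the past. By induction, this sequence has the law of $c$. Put $\mu_t:=m^{N_t}_t$, and let $\FF^0$ be generated by the shocks. Then $\eta$ has the required compensator.

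\textit{The player.} By (P1), there is a jointly measurable kernel $\kappa^n$ with
\[
\mathbf q(c_n,t,z)(\dd x,\dd a)=m^n_t(\dd x)\,\kappa^n_t(z,x,\dd a)\qquad\text{for a.e. }(t,z),
\]
and $m^n$ solves the Fokker--Planck equation of the feedback $\int_0^1\kappa^n_t(z,x,\cdot)\,\dd z$. The superposition principle gives a solution $\Pi^n$ of the martingale problem on $[\tau_n,T]$ with marginals $m^n_t$. The pairs $(c_n,\Pi^n)$ with this property form a Borel set. By the Jankov--von Neumann theorem, $\Pi^n$ can be chosen as a Borel function of $c_n$ outside a null set.

On an extension, and conditionally on $\Nn$, construct $X$ as follows. Draw $X_0$ from $\nu_0$. From $\tau_n$ until the next shock, follow $\Pi^n$ conditioned on its initial point being $X_{\tau_n}$. At $\tau_{n+1}$, draw $a_{n+1}$ from $\kappa^n_{\tau_{n+1}}(z_{n+1},X_{\tau_{n+1}-},\cdot)$ and jump by $\gamma$.

Let $\FF$ be generated by $\FF^0$, $X$ and the actions. The conditional law of the state and actions up to time $t$, given $\Ff^0_T$, involves only the shocks up to time $t$. Hence $\FF^0\hookrightarrow\FF$, and $\Lambda_t(z):=\kappa^n_t(z,X_{t-},\cdot)$ on $(\tau_n,\tau_{n+1}]$ is a relaxed control.

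If $\Ll^1(X_{\tau_n})=m^n_{\tau_n}$, then $\Ll^1(X_t)=m^n_t$ until the next shock. By (P1) and (P2), it follows that $\Ll^1(X_{\tau_{n+1}-},a_{n+1})=q_{n+1}$. By (P3), $\Ll^1(X_{\tau_{n+1}})=m^{n+1}_{\tau_{n+1}}$. Thus $\Ll^1(X_t)=\mu_t$ by induction, and the cost equals $J_*$.
\end{proof}

\subsection{Optimality}

\begin{proposition}\label{optimal}
In the environment of Proposition \ref{realize}, every relaxed control satisfies $J(\Lambda)\ge J_*$.
\end{proposition}

\begin{proof}
We approximate $\Lambda$ by strategies that can be played in the discretized games. Write $c(t):=c_{N_t}$.

\textit{Step 1: step controls.} The predictable $\sigma$-field is generated by rectangles with dyadic endpoints. Hence $\Lambda$ is a limit, in $\PP\otimes\dd t\otimes\dd z$-measure, of processes of the form
\begin{equation}\label{step}
\Lambda'_t(z)=\ell^{\iota_i}(z),\qquad t\in(t_i,t_{i+1}].
\end{equation}
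Here $(t_i)$ is a dyadic grid, the $\ell^j:[0,1]\to\Pp(A)$ are finitely many Borel maps, and $\iota_i$ is an $\Ff_{t_i}$-measurable index. By the compensation formula, $\Lambda'_{\tau_n}(z_n)\to\Lambda_{\tau_n}(z_n)$ in probability for each $n$.

On an extension, write the continuous martingale part of $X$ as $\int\Sigma^{1/2}\dd W^\circ$, where $W^\circ$ is an $\bar\FF$-Brownian motion. Using independent uniform variables revealed at the shocks, draw $a'_n$ so that, given $\bar\Ff_{\tau_n-}$, the pair $(a_n,a'_n)$ is an optimal coupling of $\Lambda_{\tau_n}(z_n)$ and $\Lambda'_{\tau_n}(z_n)$. Let $X'$ be the state of $\Lambda'$ driven by $W^\circ$ and $(a'_n)$.

Conditionally on $\Ff^0_T$ there are finitely many shocks, and the coefficients are Lipschitz in $x$ and continuous in the control. Gronwall's lemma, applied between successive shocks, gives $X'\to X$ uniformly in probability. By uniform integrability the costs converge. We may therefore assume that $\Lambda$ has the form \eqref{step}.

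\textit{Step 2: elimination of phases and heights.} A \textit{simple strategy} is given by Borel maps $\pi_i(x,c)$, with values in the laws on the finite index set, and $B^j(t,c,q)\in\Pp(A)$. Conditionally on the chain, its state evolves as follows.
\begin{itemize}
\item At $t_i$ an index $j$ is drawn from $\pi_i(X_{t_i},c(t_i))$, and it is kept until $t_{i+1}$.
\item Between $\tau_n$ and $\tau_{n+1}$, the state is a diffusion controlled by $\int B^j(t,c_n,q)\,\Theta^n_t(\dd q)$.
\item At $\tau_{n+1}$ the action is drawn from $B^j(\tau_{n+1},c_n,q_{n+1})$.
\end{itemize}
Let $B^j(t,c,q)$ be the conditional mean of $\ell^j(z)$ given $\mathbf q(c,t,z)=q$, for uniform $z$. As in \cite{DS}, let $\pi_i$ be the conditional law of $\iota_i$ given $(X_{t_i},c(t_i))$. We claim that this simple strategy has cost $J(\Lambda)$.

By uniqueness in law between shocks, the law of $X$ on $[t_i,t_{i+1}]$ given $\bar\Ff_{t_i}$ is determined by $X_{t_i}$, $\iota_i$, the chain, and the measures $\ell^{\iota_i}(z_n)$ at the shocks of that interval. It is linear in each of these measures.

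Since $\FF^0\hookrightarrow\FF$, the law of the shocks after $t_i$ given $\Ff_{t_i}$ is the same as given $\Ff^0_{t_i}$. By construction, it depends only on $c(t_i)$. The chain uses $z_n$ only through $q_n$. So, given $\Ff_{t_i}$ and the whole chain, the phases after $t_i$ are independent, and $z_n$ is a uniform variable conditioned on $\mathbf q(c_{n-1},\tau_n,z_n)=q_n$. Integrating them out replaces $\ell^j(z_n)$ by $B^j(\tau_n,c_{n-1},q_n)$. Also, $\int_0^1\ell^j\,\dd z=\int B^j(t,c_n,q)\,\Theta^n_t(\dd q)$.

Thus, given $\Ff_{t_i}$, the process $(X,c(\cdot))$ on $[t_i,t_{i+1}]$ has the transition law of the simple strategy from $(X_{t_i},c(t_i))$ with index $\iota_i$. By induction on $i$, the triple $(X_{t_i},c(t_i),\iota_i)$ has the same law under both strategies. The claim follows.

\textit{Step 3: continuous strategies.} A Borel map from a metric space to the probabilities on a compact metric space is, for any finite Borel measure, an almost everywhere limit of continuous maps.

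First replace $\pi_i$ by a continuous $\pi'_i$. The two strategies can be coupled so as to agree outside an event of probability at most $\sum_i\EE\|\pi_i-\pi'_i\|_{\mathrm{TV}}(X_{t_i},c(t_i))$, which can be made arbitrarily small. By uniform integrability, so can the change in cost.

Next approximate $B^j$ by continuous maps, almost everywhere for $\PP(c_n\in\dd c)\,\Theta^n(\dd t,\dd q)$ and for each $n$. By (P2), the approximations also converge almost surely at the points $(\tau_{n+1},c_n,q_{n+1})$. Fix the chain and apply Lemma \ref{stab} between consecutive points of $\{t_i\}\cup\{\tau_n\}$, separately for each index $j$. Since $\pi'_i$ and $\gamma$ are continuous, convergence in law propagates across these points. Hence the costs converge. We may therefore assume that $\pi_i$ and $B^j$ are continuous.

\textit{Step 4: transfer to the $k$-th game.} For large $k$, the grid $(s_i)$ contains $(t_i)$. In the $k$-th game, let the player draw $j$ from $\pi_i(X_{t_i},c^k(t_i))$ at $t_i$. At the beginning $s$ of each cell, let the player draw a fresh action from $B^j(s,c^k(s),q^v)$, where $v$ is the current node. This strategy is allowed, because $c^k(s)$ is a function of the past shocks. Its cost is therefore at least $J^k_*$.

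Fix a realization of a Skorokhod representation on which $c^k\to c$. By (P2), we may assume that the limiting dates are distinct and avoid the grid $(t_i)$. Consider an interval between consecutive points of $\{t_i\}\cup\{\tau^k_n\}$, and condition on $j$. The actions in different cells are then independent. Hence the integral of a continuous function against their occupation measure has variance $O(1/k)$. By continuity of $B^j$, the mean occupation measure converges to $\dd t\int B^j(t,c_n,q)\,\Theta^n_t(\dd q)$ on the limiting interval. So Lemma \ref{stab} applies.

The action used at the next shock is independent of the state at the beginning of the last cell, and its law converges to $B^j(\tau_{n+1},c_n,q_{n+1})$. During that cell the state moves by $o(1)$ in probability. As in Step 3, convergence in law therefore propagates up to time $T$, and the conditional cost converges to that of the simple strategy. By uniform integrability, the cost of the simple strategy is at least $\lim J^k_*=J_*$.
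\end{proof}

\section{Solution to the Mean-Field Game}\label{S5}

We use three optional conditions.
\begin{enumerate}
\item[(F)] \textit{Filippov's condition with uncontrolled jumps.} The function $\gamma$ does not depend on $a$, and for each $(e,x)$ the set $\{(b(e,x,a),\Sigma(e,x,a),y):a\in A,\ y\ge f(e,x,a)\}$ is convex.
\item[(C)] \textit{Linear-convex case.} The set $A$ is a convex subset of a Euclidean space. The functions $b,\sigma$ are affine in $(x,a)$, and $\gamma$ is affine in $a$ and independent of $x$. At least one of $\sigma,\gamma$ does not depend on $a$. The function $g$ is convex in $x$, and $f-\varkappa|a|^2$ is convex in $(x,a)$ for some $\varkappa>0$.
\item[(D)] \textit{Differentiability.} The functions $b,\sigma,\gamma,f,g$ are $\mathrm C^1$ in $x$, with $|\nabla f|+|\nabla g|\le L(\langle e\rangle+|x|)$ and $\int\sup_{x,a}|\nabla\gamma|^2\lambda\,\dd Q\le L$.
\end{enumerate}
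The Hamiltonian at phase $z$ is
\begin{align*}
H_t(z,x,a):={}&f(e_t,x,a)+Y_{t-}\cdot b(e_t,x,a)+\operatorname{Tr}\big(Z_t\,\sigma(e_t,x,a)^\top\big)\\
&+\int_0^1\!\!\int U_t(r,z,u)\cdot\gamma(e_t,x,a,r)\,\lambda(e_t,r)\,Q(\dd r)\,\dd u .
\end{align*}
The \textit{Hamiltonian system} is the conditional McKean--Vlasov FBSDE
\begin{equation}\label{FBSDE}
\left\{
\begin{aligned}
\dd X_t={}&\Big(\int_0^1b(e_t,X_t,\alpha_t(z))\,\dd z\Big)\dd t+\Big(\int_0^1\sigma(e_t,X_t,\alpha_t(z))\,\dd z\Big)\dd W_t\\
&+\int\gamma(e_t,X_{t-},\alpha_t(z),r)\,\dd\tilde\eta,\\
\dd Y_t={}&-\Big(\int_0^1\nabla_xH_t(z,X_t,\alpha_t(z))\,\dd z\Big)\dd t+Z_t\,\dd W_t+\int U_t\,\dd\tilde\eta+\dd M_t,\\
Y_T={}&\nabla g(h_T,\mu_T,X_T),\qquad\mu_t=\Ll^1(X_t),\\
\alpha_t(z)\in{}&\operatorname*{arg\,min}_{a\in A}H_t(z,X_{t-},a)\qquad\PP\otimes\dd t\otimes\dd z\text{-a.e.}
\end{aligned}
\right.
\end{equation}
Solutions are square integrable, and $M$ is a martingale orthogonal to $W$ and $\tilde\eta$. If $\gamma$ is uncontrolled and $\alpha$ does not depend on $z$, these are the state equation, first order adjoint equation and minimum condition of \cite[Thm.~5.1(b)]{HR}. The second order adjoint equation of \cite{HR} does not feed back into them.

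\begin{theorem}\label{main}
Let Assumptions \ref{A} hold, and let $T>0$ be arbitrary.

\noindent\textbf{(a) Existence of equilibrium.} There is a strong MFE in relaxed controls. Its flow $\mu$ is deterministic before the first shock, and on $[\tau_n,\tau_{n+1})$ it is a function of time and of the first $n$ accepted atoms of $\Nn$.

\noindent\textbf{(b) Form of the control.} Under \textup{(F)}, the control can be taken to be ordinary. Under \textup{(C)}, it can be taken of the form $\delta_{\alpha_t(z)}$, with $\FF$ generated by $X_0$, $W$ and the shocks; it is ordinary if $\gamma$ is uncontrolled.

\noindent\textbf{(c) Solvability of the Hamiltonian system.} Assume \textup{(D)}. Assume also either \textup{(C)}, or \textup{(F)} with $\sigma$ uncontrolled. Then the equilibrium of \textup{(b)} is part of a solution to \eqref{FBSDE}. Under \textup{(C)}, $M\equiv0$.
\end{theorem}

\begin{proof}
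(a) This is the content of Propositions \ref{realize} and \ref{optimal}.

(b) Assume (F). By measurable selection (see \cite{HL}), there is a predictable $\alpha$ such that, along $X$, the values of $b$ and $\Sigma$ at $\alpha_t$ equal their averages under $\bar\Lambda_t$, and the value of $f$ is at most its average. On an extension, the continuous martingale part of $X$ is $\int\sigma(e_t,X_t,\alpha_t)\,\dd W_t$ for an $\bar\FF$-Brownian motion $W$. Thus the same process $X$ solves \eqref{state}, with cost at most $J_*$, and it is an equilibrium.

Now assume (C). If $\gamma$ is uncontrolled, first replace $\Lambda_t(z)$ by $\bar\Lambda_t$, which changes neither the state nor the cost. Let $\bar a_t(z)$ and $\bar a_t$ be the means of $\Lambda_t(z)$ and $\bar\Lambda_t$. Since $\sigma$ is affine,
\[
\Sigma(e_t,X_t,\bar\Lambda_t)=\Sigma(e_t,X_t,\bar a_t)+\Xi_t\qquad\text{with }\Xi_t\ge0 .
\]
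On an extension, the continuous martingale part of $X$ is therefore
\[
\int\sigma(e_t,X_t,\bar a_t)\,\dd W_t+\int\Xi_t^{1/2}\,\dd W'_t,
\]
where $(W,W')$ is an $\bar\FF$-Brownian motion. Let $\GG$ be generated by $X_0$, $W$ and $\FF^0$. Then $\GG\hookrightarrow\FF$, because $\FF^0\hookrightarrow\FF$ and the increments of $W$ after $t$ are independent of $\bar\Ff_t$.

Let $\alpha_t(z)$ be the $\GG$-predictable projection of $\bar a_t(z)$, and condition the affine state equation on $\Gg_T$. The integral against $W'$ disappears. The increments of $W$ after $\tau_n$ are independent of $\bar\Ff_{\tau_n}$, so by \eqref{proj},
\[
\EE[a_n\mid\Gg_T]=\EE[\bar a_{\tau_n}(z_n)\mid\Gg_T]=\alpha_{\tau_n}(z_n).
\]
Hence $\widehat X_t:=\EE[X_t\mid\Gg_T]$ solves the forward equation in \eqref{FBSDE}. Either $\sigma$ is uncontrolled or $\alpha$ does not depend on $z$, so $\widehat X$ is the state of the relaxed control $\delta_{\alpha_t(z)}$. By Jensen's inequality and optimality,
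\[
J_*\le J(\delta_\alpha)\le J_*-\varkappa\,\EE\int_0^T\!\!\int_0^1\!\!\int|a-\alpha_t(z)|^2\,\Lambda_t(z)(\dd a)\,\dd z\,\dd t .
\]
Therefore $\Lambda=\delta_\alpha$ and $\Xi=0$. By pathwise uniqueness $X=\widehat X$, and we may replace $\FF$ by $\GG$.

(c) Along the equilibrium, the backward equation is linear. By (D) and Lemma \ref{moments}, its driver is uniformly Lipschitz and its data are square integrable. Picard iteration with the Kunita--Watanabe decomposition gives a solution. Under (C), the predictable representation property gives $M\equiv0$.

It remains to prove the minimum condition. Let $\beta_t(z)$ be predictable and $A$-valued, and independent of $z$ if $\gamma$ is uncontrolled. For $\varepsilon\in[0,1]$, replace each of $\psi=b,\sigma,\gamma,f$ by
\[
(1-\varepsilon)\,\psi(\cdot,\alpha_t(z))+\varepsilon\,\psi(\cdot,\beta_t(z)),
\]
and let $X^\varepsilon$ and $J^\varepsilon$ be the resulting state and cost. Under (F) with $\sigma$ uncontrolled, these are the state and cost of the relaxed control $(1-\varepsilon)\delta_\alpha+\varepsilon\delta_\beta$. Under (C), $X^\varepsilon$ is the state of $\alpha+\varepsilon(\beta-\alpha)$, whose cost is at most $J^\varepsilon$. In both cases $J^\varepsilon\ge J^0$.

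By (D), Gronwall's lemma and dominated convergence, $(X^\varepsilon-X)/\varepsilon$ converges in $L^2$, uniformly in time, to the solution $V$ of the linearized equation. It\^o's formula for $Y\cdot V$ gives
\[
0\le\frac{\dd J^\varepsilon}{\dd\varepsilon}\Big|_{0+}=\EE\int_0^T\!\!\int_0^1\big\{H_t(z,X_{t-},\beta_t(z))-H_t(z,X_{t-},\alpha_t(z))\big\}\,\dd z\,\dd t .
\]
Choose for $\beta$ a measurable minimizer of the Hamiltonian. If $\gamma$ is uncontrolled, the set of minimizers does not depend on $z$, so this choice is allowed. The minimum condition follows.
\end{proof}

\begin{remark}
The construction uses only that $(z_n,u_n)$ is uniform on the square and independent of the past, the date and the mark. If $\gamma$ is uncontrolled, both variables may be read from the digits of the height. The equilibrium is then adapted to the usual Poisson embedding on $(0,T]\times\mathbf R\times(0,\infty)$.
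\end{remark}

\begin{remark}
Unlike \cite[Thm.~5.1(b)]{HR}, part (a) assumes no solution of an FBSDE, no convexity, no monotonicity, no differentiability and no eighth moment. In return, it assumes a compact mark space, continuity in the mark and uniformly bounded jumps, and it uses relaxed controls.
\end{remark}

\section{Examples and applications}\label{S6}

We write $\clip(y)=\max(-1,\min(1,y))$, and a bar over a coordinate denotes its mean under $\nu$.

\subsection{Linear-quadratic game with self-exciting shocks}

The intensity
\[
\lambda(t,h,\nu)=\lambda_0+\psi^1v(\nu)+\sum_i\psi^2(|t-t_i|)
\]
satisfies Assumptions \ref{A} if $\lambda_0,\psi^1\ge0$, the function $v\ge0$ is Lipschitz, and $\psi^2\ge0$ is continuous. Consider the linear-quadratic game of \cite[Sec.~6.1]{HR} with a compact interval of actions and $\nu_0\in\Pp_p$, $p>2$. Conditions (F) and (D) hold as soon as the coefficient of $a^2$ in the running cost is nonnegative. Theorem \ref{main} then gives an equilibrium in ordinary controls, and a solution of the Hamiltonian system, for all values of the other coefficients. The same holds if the mean is replaced by any continuous functional of $\nu$ with linear growth.

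\subsection{The heights cannot be omitted}

\begin{proposition}
For every probability $Q$ on $\mathbf R=[0,1]$, there is a game satisfying Assumptions \ref{A}, \textup{(C)} and \textup{(D)}, with uncontrolled jumps and deterministic intensity, that has no MFE whose flow is adapted to the dates and marks $(\tau_n,\xi_n)$.
\end{proposition}

\begin{proof}
\textit{The game.} Let $T=3$, $A=[-2,2]^3$ and $\varrho(t)=\sqrt2\sin(\pi t)1_{[0,1]}(t)$, so that $\int\varrho^2=1$. The state is $(\theta,x)\in\RR^2\times\RR^3$. The type $\theta$ is constant in time and uniform on $[0,1]^2$, and $x$ starts at $0$. Take $\sigma=\gamma=0$ and
\[
\dot x_1=\varrho(t)a_1,\quad\dot x_2=\varrho(t)a_2,\quad\dot x_3=\varrho(t-2)a_3,\qquad\lambda=\tfrac12\varrho(t-1)^2,\qquad f=\tfrac12|a|^2 .
\]
Thus $x_1,x_2$ are chosen before the shocks, and $x_3$ after them. Let $\chi\in\mathrm C^\infty_c(\RR^3)$ satisfy $\chi(\theta,x_1)=x_1$ on $[0,1]^2\times[-2,2]$, a set containing all reachable values. If $h$ is nonempty, with first shock $\zeta=(\tau,\xi)$, put
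\[
P=\frac{\bar x_2}{1+\tau}-\int\chi(\theta,x_1)e^{\theta\cdot\zeta}\,\dd\nu,\qquad s=\clip(\bar x_3+P).
\]
The terminal cost is
\[
g=\tfrac12|\theta|^2+\tfrac12x_1^2-1_{\{|h|\ge1\}}\big\{\varepsilon s\,\chi(\theta,x_1)e^{\theta\cdot\zeta}+\varepsilon(1-s^2)x_2+sx_3\big\}.
\]
For small $\varepsilon>0$ it is convex in the state, and all the hypotheses hold.

\textit{The best response.} Suppose that there is an MFE as in the statement, and evaluate $s$ and $P$ at $(h_T,\mu_T)$. Then $s$ is a function of the dates and marks. It is therefore known at time $2$ and independent of $\Ff_1$. Let $E=\{N_T\ge1\}$ and
\[
I(\theta)=\EE[s\,e^{\theta\cdot\zeta}1_E],\qquad\delta=\EE[(1-s^2)1_E].
\]
By the Cauchy--Schwarz inequality, the cost of any control is at least a fixed constant plus
\[
\EE\big[x_1^2-\varepsilon I(\theta)x_1+\tfrac12x_2^2-\varepsilon\delta x_2+\tfrac12x_3^2-1_E\,sx_3\big],
\]
where $x$ is the terminal state. For small $\varepsilon$, the pointwise minimum is attained, with equality, by an ordinary control proportional to the profiles $\varrho$. Hence at equilibrium $x_1=\varepsilon I(\theta)/2$, $x_2=\varepsilon\delta$ and $x_3=s1_E$. On $E$, consistency gives
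\[
s=\clip(s+P),\qquad P=\varepsilon\Big(\frac{\delta}{1+\tau}-\frac12\int_{[0,1]^2}I(\theta)e^{\theta\cdot\zeta}\,\dd\theta\Big).
\]
In particular, $s=\operatorname{sign}P$ whenever $P\ne0$.

\textit{The contradiction.} Suppose that $\delta>0$. For each $\xi$, the integral is an entire function of $\tau$, so $P$ is meromorphic in $\tau$ with a pole at $-1$. It therefore has finitely many zeros in $[1,2]$. Since $\tau$ has a density given $\xi$, we get $|s|=1$ almost surely on $E$, that is, $\delta=0$.

Thus $\delta=0$ in any case, and $|s|=1$ on $E$. It follows that
\[
0\le\EE[sP1_E]=-\frac\varepsilon2\int_{[0,1]^2}I(\theta)^2\,\dd\theta .
\]
So $I=0$ on the square, and uniqueness of Laplace transforms gives $\EE[s\mid\zeta]=0$ on $E$. However, given $\zeta$, there is no further shock with probability at least $e^{-1/2}$, and on that event $s$ is a function of $\zeta$. Hence $|\EE[s\mid\zeta]|\ge2e^{-1/2}-1>0$, a contradiction.
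\end{proof}

In this game, an equilibrium is obtained by letting the first height choose $s=\pm1$ with equal probabilities.

\subsection{The phases cannot be omitted}

\begin{proposition}\label{nophase}
There is a game satisfying Assumptions \ref{A}, \textup{(C)} and \textup{(D)}, with controlled jumps, that has no MFE in ordinary controls on any admissible set-up.
\end{proposition}

\begin{proof}
\textit{The game.} Let $T=1$, $A=[-1,1]^2$ and $\lambda=1_{\{|h|=0\}}$, with a single mark. There is at most one shock; call its date $\tau$, with $\tau=\infty$ if it does not occur. The state $(x,y)\in\RR^2\times\RR^2$ starts at $0$. Take $\sigma=0$, $b=\lambda\,(a,a)$ and $\gamma=(0,a)$, so that
\[
x_t=\int_0^{t\wedge\tau}\alpha_{t'}\,\dd t',\qquad y_t=\alpha_\tau1_{\{\tau\le t\}} .
\]
Let $\phi(v)=v\sin(1/v)$ with $\phi(0)=0$. Let $P$ be the signed distance to the graph $\{x_1=\phi(x_2)\}$, positive where $x_1<\phi(x_2)$; it is a Lipschitz function. The costs are
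\[
f=\tfrac12|a|^2,\qquad g=-(s,1-s^2)\cdot y,\qquad\text{where }s=\clip(\bar y_1+P(\bar x)).
\]

\textit{The best response.} Suppose that $\alpha$ is an equilibrium control. Let $\widehat\alpha$ be its $\FF^0$-predictable projection, and put $\widehat x_t=\int_0^{t\wedge\tau}\widehat\alpha$. Define the $\FF^0$-predictable processes
\[
s_t=\clip(\widehat\alpha_{1,t}+P(\widehat x_t)),\qquad G_t=(s_t,1-s_t^2)\in A .
\]
By \eqref{proj}, the value of $s$ at $\mu_T$ is $s_\tau$ on $\{\tau\le1\}$. By the compensation formula, the cost of any ordinary control $\beta$ is
\[
\EE\int_0^1\big(\tfrac12|\beta_t|^2-1_{\{t\le\tau\}}G_t\cdot\beta_t\big)\,\dd t .
\]
Hence $\alpha_t=G_t1_{\{t\le\tau\}}$ almost everywhere. In particular $\alpha=\widehat\alpha$, and almost surely, for a.e.\ $t<\tau\wedge1$,
\begin{equation}\label{incl}
\dot x_1=\clip(\dot x_1+P(x)),\qquad\dot x_2=1-\dot x_1^2,\qquad x(0)=0 .
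\end{equation}

\textit{The contradiction.} Since $\tau>0$, it suffices to show that \eqref{incl} has no Lipschitz solution on any interval $[0,t_*]$ with $t_*>0$.

On a component of $\{P(x)>0\}$ we have $\dot x=(1,0)$. Then $x_1-\phi(x_2)$ increases from the value $0$, which contradicts $P(x)>0$. The set $\{P(x)<0\}$ is empty for the same reason. Thus $x_1=\phi(x_2)$ throughout.

The function $x_2$ is continuous and nondecreasing, while $\phi$ has infinite variation on every interval $[0,v]$ with $v>0$. Since $x_1$ is Lipschitz, it follows that $x_2\equiv0$, and hence $x_1\equiv0$. This contradicts $\dot x_2=1-\dot x_1^2$.
\end{proof}

In this game, the phase-dependent control $\alpha_t(z)=(\operatorname{sign}(z-\frac12),0)\,1_{\{t\le\tau\}}$ is an equilibrium.

\begin{remark}
Both proofs use optimality only against ordinary controls on the given set-up. Moreover, the time, the number of shocks and the first shock can be stored in additional uncontrolled coordinates and read from the mean of $\nu$. Both games can therefore be written with autonomous coefficients that depend on the environment only through $\nu$, as in \cite{HR}. By Proposition \ref{nophase}, when the jump size is controlled, convexity alone does not guarantee an equilibrium in ordinary controls.
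\end{remark}

\end{document}
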